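\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Replica Symmetry in Disordered Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Introduction}

Novak \cite{Novak} recently put quenched disorder into Okounkov's Schur measures \cite{Okounkov} by giving a partition $\lambda$ the weight $q^{|\lambda|}|s_\lambda(U)|^2$, where $U$ is an $N\times N$ Haar unitary matrix. At near-critical fugacity $q=e^{-c/N}$, he showed that the free energy is extensive and self-averaging. He also found a gap between the quenched and annealed free energies, proposed an analogy with spin glasses, and asked about the overlap of two replicas.

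We compute this overlap, and find that it is concentrated at a single value. This alone would not dispose of the analogy, since a spin glass also has a concentrated overlap at high temperature. We therefore raise the weights to an arbitrary power $\beta>0$, which destroys the determinantal structure, and show that cooling does not produce spin glass order. All our results concern the scaling $q=e^{-c/N}$, with $c$ and $\beta$ fixed as $N\to\infty$.

We first prove that the free energy self-averages \emph{simultaneously in all bounded external fields}, including fields chosen after the disorder has been revealed (Theorem \ref{thm:Uniform}). This holds for every $\beta>0$. In the Sherrington--Kirkpatrick model it fails for every $\beta>0$, as one sees by applying a strong field aligned with the ground state.

Next, we prove replica symmetry (Theorem \ref{thm:RS}). View a partition as a configuration of $N$ particles on $\N_0$. For $\beta\leq1$, a sample from the quenched Gibbs measure can be coupled with \emph{independent} occupation variables, with \emph{nonrandom} means, so that the two disagree at $o(N)$ sites. For $\beta>1$ the same is true after adding a suitable nonrandom field which tends uniformly to zero, like the field one uses to select a phase of a ferromagnet. The overlap is then asymptotically constant, and its value is the same whether the replicas share their environment or have independent ones. Thus there is no disorder chaos either.

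Finally, for Novak's measure ($\beta=1$, no field) we obtain explicit formulas (Theorem \ref{thm:Explicit}). Two replicas share a fraction
\[
1+\frac{e^{-2c}}{2}-\frac{3(1-e^{-2c})}{4c}
\]
of their particles, and asymptotically all the cells of their Young diagrams. We also find the entropy, and the exponential size of the character $s_\lambda(U)$ for a typical sample $\lambda$.

These results come from a description of the whole energy landscape. We show that, after regularization, it is within $o(N)$ of a nonrandom function of mean field type at every configuration (Theorem \ref{thm:Landscape}). The obstacle is that there are exponentially many configurations, while the disorder consists of only $N$ eigenvalues, so that a union bound is not available. We overcome it by proving that all diagonal compressions of a random circulant matrix have their spectral moments concentrated at once (Theorem \ref{thm:Circulant}). Spectra of single random Fourier submatrices were determined by Farrell \cite{Farrell}, and by Anderson and Farrell \cite{AF}. Uniform forms of asymptotic freeness are known for Haar unitaries \cite{JK}, where there are $N^2$ degrees of freedom to work with.

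Our argument uses Pisier's Gaussian inequality \cite{Pisier}, and random sampling in the manner of Maurey and of Katz and Trevisan \cite{KT}; see \cite{BG} for related bounds on Gaussian widths. The passage from low complexity to product measures follows ideas of Chatterjee and Dembo \cite{CD}, Eldan \cite{Eldan} and Austin \cite{Austin}. The closest results on entropy that we know concern nonrandom determinantal measures: Bufetov's equipartition theorem for Plancherel measure \cite{Bufetov}, and the product approximations of M\'esz\'aros and Peled for processes generalizing uniform spanning trees \cite{MP}.

Two questions remain open. We do not know whether the vanishing field is needed for some $\beta>1$. For $\beta\neq1$ we show that the overlap follows a nonrandom sequence, but not that this sequence converges.

\section{Schur Measures at Inverse Temperature $\beta$}

This section defines the model and collects some estimates. Throughout, $c>0$ is fixed, $q=e^{-c/N}$, and $U$ is Haar distributed in $\mathrm{U}_N$ with eigenvalues $u_j=e^{i\theta_j}$. The letter $C$ denotes constants independent of $N$.

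\subsection{Gibbs measures}
Let $\Y_N$ be the set of partitions with at most $N$ parts, and $\X_N$ the set of $N$-element subsets of $\N_0$. We identify the two through $\kappa(\lambda)=\{\lambda_i+N-i:1\leq i\leq N\}$. For finite sets $S,S'\subset\N_0$, write
\[
d(S,S')=|S\triangle S'|\quad\text{and}\quad \Sigma(S)=\sum_{k\in S}k.
\]
A \emph{field} is a function $h\colon\X_N\to\R$ which is Lipschitz for $d$. It is \emph{linear} if $h(\kappa)=\sum_{k\in\kappa}h_k$, and then we put $\|h\|_\infty=\sup_k|h_k|$. For $\beta>0$, define
\[
\P_N^{\beta,h}(\lambda)=\frac{\big(q^{|\lambda|}|s_\lambda(U)|^2\big)^\beta e^{h(\kappa(\lambda))}}{Z_N(\beta,h)},
\]
where $Z_N(\beta,h)$ is the normalizing constant. The CUE-Schur measure of \cite{Novak} is $\P_N=\P_N^{1,0}$, with partition function $Z_N=Z_N(1,0)$.

For summable $m\in[0,1]^{\N_0}$, let $\Q_m$ be the law of the random set which contains each $k$ independently with probability $m_k$. We compare laws of random sets using the transport distance $\cW(\nu,\nu')=\inf\E\,d(S,S')$, the infimum being over couplings of $\nu$ and $\nu'$.

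\subsection{Determinantal weights}
Let $V$ be the $\N_0\times N$ matrix with entries $V_{kj}=N^{-1/2}q^{k/2}u_j^k$, and let $V_S$ consist of its rows indexed by $S$. For $\kappa\in\X_N$ put $w(\kappa)=|\det V_\kappa|^2$. With $\kappa^0=\{0,\dots,N-1\}$, the Weyl character formula and Hadamard's inequality give
\[
w(\kappa(\lambda))=w(\kappa^0)\,q^{|\lambda|}|s_\lambda(U)|^2\quad\text{and}\quad w(\kappa)\leq q^{\Sigma(\kappa)}.
\]
We will work with the rescaled partition function
\[
\Xi(\beta,h)=\sum_{\kappa\in\X_N}w(\kappa)^\beta e^{h(\kappa)}=w(\kappa^0)^\beta Z_N(\beta,h).
\]
Here $w(\kappa^0)=N^{-N}q^{N(N-1)/2}|\Delta|^2$, where $\Delta$ is the Vandermonde determinant of the eigenvalues. Dyson's integral \cite{Forrester} says that
\[
\E|\Delta|^{2s}=\frac{\Gamma(1+(1+s)N)}{N!\,\Gamma(2+s)^N}.
\]
Taking logarithmic derivatives at $s=0$, we get
\begin{equation}\label{eqn:Vacuum}
\E\log w(\kappa^0)=O(N)\quad\text{and}\quad\Var\log w(\kappa^0)\leq N.
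\end{equation}
In particular, for some $C_0=C_0(c)$ the event $\mathcal{E}=\{w(\kappa^0)\geq e^{-C_0N}\}$ has probability tending to one.

\begin{lem}\label{lem:Apriori}
Fix $\beta,t,B>0$. There are constants $C,L$ such that, whenever $\sup_\kappa|h(\kappa)|\leq tN$, we have
\[
w(\kappa^0)^\beta e^{-tN}\leq\Xi(\beta,h)\leq e^{CN},
\]
and the configurations with $w(\kappa)<e^{-LN}$ or $\Sigma(\kappa)>LN^2$ contribute at most $e^{-BN}$ to $\Xi(\beta,h)$.
\end{lem}

\begin{proof}
For $a>0$ we have $\sum_Se^{-a\Sigma(S)/N}=\prod_k(1+e^{-ak/N})\leq e^{1+N/a}$. This gives the upper bound, and the lower bound is a single term of the sum. The exceptional configurations satisfy $w\leq e^{-\min(1,c)LN}$, so the last claim follows from $w^\beta\leq w^{\beta/2}q^{\beta\Sigma/2}$.
\end{proof}

\begin{lem}\label{lem:Counting}
If $|S|\leq2N$ and $0<\delta<1$, there are at most $e^{(L+5)\sqrt\delta N}$ sets $S'$ with $d(S,S')\leq\delta N$ and $\Sigma(S')\leq LN^2$.
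\end{lem}

\begin{proof}
Each such set satisfies $\delta^{d(S,S')-\delta N}e^{\sqrt\delta(LN-\Sigma(S'\setminus S)/N)}\geq1$. The sum of the left side over all $S'$ is at most
\[
\delta^{-\delta N}e^{\sqrt\delta LN}(1+\delta)^{2N}\prod_{k\geq0}\big(1+\delta e^{-\sqrt\delta k/N}\big)\leq e^{(L+5)\sqrt\delta N}.\qedhere
\]
\end{proof}

\subsection{Regularized weights}
A determinant can be accidentally tiny. For $\eta>0$ and any finite $S$, we therefore introduce
\[
w_\eta(S)=\det(\eta I+V_S^*V_S).
\]
Clearly $w\leq w_\eta$ on $\X_N$. The reverse inequality holds approximately, provided we may move a few particles.

\begin{lem}\label{lem:Repair}
For each $L>0$ there is $C=C(c,L)$ with the following property. For every $\delta\in(0,\frac13)$ there is $\eta>0$ such that, for all large $N$ and with probability at least $1-\delta$, every set $S$ with $|S|\leq(1+\delta)N$ and $w_\eta(S)\geq e^{-LN}$ admits $\kappa\in\X_N$ with
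\[
d(S,\kappa)\leq3\delta N\quad\text{and}\quad w(\kappa)\geq e^{-C\sqrt\delta N}w_\eta(S).
\]
\end{lem}

\begin{proof}
The matrix $G=V^*V$ has entries $N^{-1}(1-q\bar u_iu_j)^{-1}$. By Cauchy's determinant formula,
\[
(G^{-1})_{jj}=N(1-q)\prod_{i\neq j}\Big(1+\frac{(1-q)^2}{q|u_i-u_j|^2}\Big)\leq ce^{Y_j},
\]
where $Y_j=\sum_{i\neq j}\log(1+CN^{-2}|u_i-u_j|^{-2})$. The $k$-point correlation function of the CUE is at most $(N/2\pi)^k$, and $\log(1+C/x^2)$ belongs to $L^1(\R)\cap L^2(\R)$. Hence $\E\sum_jY_j^2\leq CN$. For $s,y>0$, Hadamard's inequality now gives
\begin{equation}\label{eqn:Gram}
\E\log\det(I+sG^{-1})\leq\E\sum_j\log(1+sce^{Y_j})\leq N\Big(sce^y+\frac Cy\Big).
\end{equation}

By Lemma \ref{lem:Apriori}, there is $L'=L'(c,L)$ such that the configurations with $\Sigma>L'N^2$ have total weight at most $e^{-(L+2)N}$. There is also $\varepsilon\in(0,\delta)$, independent of $N$, such that $\varepsilon^{\delta N}\sum_\kappa w(\kappa)\leq e^{-(L+2)N}$. By \eqref{eqn:Gram} and Markov's inequality, we can choose $\eta$ so that $\det(I+\frac\eta\varepsilon G^{-1})\leq e^{\delta N}$ with probability at least $1-\delta$.

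On this event, put $A=V_S^*V_S+\varepsilon G$. Since $A\geq\varepsilon G$, the Cauchy--Binet formula yields
\[
w_\eta(S)\leq\det(\eta I+A)\leq e^{\delta N}\det A\leq e^{2\delta N}\sum_{\kappa\in\X_N}w(\kappa)\varepsilon^{|\kappa\setminus S|}.
\]
The terms with $|\kappa\setminus S|>\delta N$ or $\Sigma(\kappa)>L'N^2$ contribute at most $\frac12w_\eta(S)$ to the right side. The remaining terms have $d(S,\kappa)\leq3\delta N$, so by Lemma \ref{lem:Counting} there are at most $e^{C\sqrt\delta N}$ of them. Take the largest.
\end{proof}

\subsection{Concentration}
Let $A$ be a finite complex matrix with $N$ columns and rank $N$. Let $0<\beta\leq1$, and let $\nu$ be the probability measure on $N$-element sets of rows proportional to $|\det A_\kappa|^{2\beta}$. The polynomial $\det(A^*\diag(x)A)$ is real stable, so $\nu$ is strongly log-concave by \cite[Theorem 1.7]{ALOV}. By \cite[Corollary 2]{CGM}, every $1$-Lipschitz $f$ then satisfies
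\[
\nu(|f-\nu f|\geq a)\leq2e^{-a^2/8N}.
\]
For $\beta=1$ such a bound is due to Pemantle and Peres \cite{PP}. By the Bobkov--G\"otze criterion \cite{BobG}, it implies that every probability measure $\nu'$ satisfies
\begin{equation}\label{eqn:Transport}
\cW(\nu',\nu)\leq C\sqrt{N\KL(\nu'\mid\nu)},
\end{equation}
where $C$ is absolute and $\KL$ is relative entropy.

The tail bound passes to limits, so \eqref{eqn:Transport} holds in two further cases. The first is $\nu=\P_N^{\beta,0}$ with $\beta\leq1$, obtained by truncating $\N_0$. The second is the law of the vector counting CUE eigenvalues in finitely many disjoint arcs, with the $\ell^1$ distance. Indeed, the CUE is the weak limit of the \emph{discrete CUE}, the measure proportional to $|\Delta|^2$ on $N$-element sets of $M$th roots of unity.

\section{Random Circulants}

This section is independent of the preceding one. Let $M\geq2$, and let $F$ be the unitary matrix with entries $F_{ka}=M^{-1/2}e^{2\pi ika/M}$, for $0\leq k,a<M$. We identify vectors with diagonal matrices.

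\subsection{Regular disorder}
A random vector $D\in[0,1]^M$ is \emph{$\Lambda$-regular} if its law is invariant under cyclic shifts and $D=\psi(g)$, where $g$ is a standard Gaussian vector in $\R^M$ and $\psi$ is smooth and $\Lambda$-Lipschitz. Fix such a vector, and let
\[
T=FDF^*
\]
be the circulant matrix with eigenvalues $D$. It is a Hermitian contraction. In this section the constants $C,\omega>0$ depend only on $\Lambda$ and on the degree $p$ or polynomial $f$ under discussion. They may change from line to line.

Shifting $D$ conjugates $T$ by the diagonal matrix $(e^{2\pi ik/M})_k$, whose entries are distinct. Therefore
\begin{equation}\label{eqn:Diagonal}
\E[\sigma_1T\cdots\sigma_pT]\ \text{ is diagonal for all nonrandom diagonal }\sigma_1,\dots,\sigma_p.
\end{equation}
The Gaussian Poincar\'e inequality gives $\Var\varphi(D)\leq\Lambda^2\E\|\nabla\varphi(D)\|_2^2$ for smooth $\varphi$. We also need its uniform version \cite[Theorem 2.2]{Pisier}: for a compact family of polynomials $\varphi$,
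\begin{equation}\label{eqn:Pisier}
\E\sup_\varphi|\varphi(D)-\E\varphi(D)|\leq\frac\pi2\,\E\sup_\varphi|z\cdot\nabla\varphi(D)|.
\end{equation}
Here $z=\psi'(g)g'$, with $g'$ an independent copy of $g$. Given $g$, the vector $z$ is centered Gaussian with covariance at most $\Lambda^2I$.

\subsection{Sampling}
Call $\mathcal{G}\subset\C^M$ \emph{$\alpha$-small} if it is covered by $e^{\alpha M}$ Euclidean balls of radius $\sqrt{\alpha M}$. Suppose that $\mathcal{G}$ is $\alpha$-small with $\alpha M\geq1$, and lies in the centered ball of radius $b\sqrt M$. If $z\in\R^M$ satisfies $\E e^{z\cdot v}\leq e^{s^2\|v\|_2^2/2}$ for all real $v$, then
\begin{equation}\label{eqn:Width}
\E\sup_{v\in\mathcal{G}}|z\cdot v|\leq C(1+b)s\sqrt\alpha\,M.
\end{equation}
To see this, choose a point of $\mathcal{G}$ in each ball that meets it. Apply the subgaussian maximal inequality to these points, and Cauchy--Schwarz to the remainder.

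A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{lem}\label{lem:Sampling}
Let $\Gamma\colon\R^n\to\C^M$ be multi-affine of total degree at most $p$, and suppose that $\sum_i\|\partial_i\Gamma\|_2^2\leq J$ on $[0,1]^n$. For each $x\in[0,1]^n$ and $\gamma\in(0,1]$, there is $y\in\{0,\gamma^{-1}\}^n$ with at most $3\gamma n$ nonzero coordinates such that
\[
\|\Gamma(x)-\Gamma(y)\|_2^2\leq C\gamma^{-2p}J.
\]
\end{lem}

\begin{proof}
Take $y_i\in\{0,\gamma^{-1}\}$ independent with mean $x_i$, so that $\E\Gamma(y)=\Gamma(x)$. By the Efron--Stein inequality,
\[
\E\|\Gamma(y)-\Gamma(x)\|_2^2\leq\gamma^{-1}\,\E\sum_i\|\partial_i\Gamma(y)\|_2^2.
\]
The Jacobian of $\Gamma$ at $s\gamma y$ is a polynomial in $s$ of degree less than $p$, whose Hilbert--Schmidt norm is at most $\sqrt J$ for $s\in[0,1]$. By Lagrange interpolation, its norm at $s=\gamma^{-1}$ is at most $C\gamma^{1-p}\sqrt J$. Now apply Markov's inequality to the error and to the number of nonzero coordinates.
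\end{proof}

\subsection{Uniform concentration}
We measure the delocalization of an $M\times M$ matrix by the norm
\[
\|X\|_\star=\max_\pi\sum_k|X_{\pi(k),k}|,
\]
where $\pi$ ranges over permutations. Note that $\|X^*\|_\star=\|X\|_\star$. If $X$ and $Y$ are contractions, then $(|Y_{ka}|^2)$ is doubly substochastic, and so is dominated entrywise by a convex combination of permutation matrices. By this and symmetry,
\begin{equation}\label{eqn:Birkhoff}
\sum_{a,k}|X_{ak}|^2|Y_{ka}|^2\leq\min(\|X\|_\star,\|Y\|_\star).
\end{equation}

A \emph{word of length $p$} is a matrix
\[
F^*\sigma_1T\sigma_2T\cdots\sigma_pT,\qquad\sigma_1,\dots,\sigma_p\in[0,1]^M.
\]
Let $\epsilon_p$ be the supremum of $M^{-1}\|X\|_\star$ over all words $X$ of length $p$. This random variable is at most $1$, and $\epsilon_0=M^{-1/2}$.

\begin{thm}\label{thm:Circulant}
For every $p\geq1$ we have $\E\epsilon_p\leq CM^{-\omega}$, and
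\[
\E\sup_{\sigma_1,\dots,\sigma_p\in[0,1]^M}\big|\Tr(\sigma_1T\cdots\sigma_pT)-\E\Tr(\sigma_1T\cdots\sigma_pT)\big|\leq CM^{1-\omega}.
\]
\end{thm}

\begin{proof}
We use induction on $p$. Put $\epsilon=\max_{r<p}\epsilon_r\in[M^{-1/2},1]$, so that $\E\epsilon\leq CM^{-\omega}$.

Let $\Pi$ range over the matrices with exactly one nonzero entry in each row and column, that entry being $\pm1$ or $\pm i$. Then $\|X\|_\star\leq\sqrt2\max_\Pi|\Tr X\Pi|$ for every $X$. If $X$ is a word of length $p$, then by \eqref{eqn:Diagonal} the entries of $\E X$ are at most $M^{-1/2}$ in modulus, and $\|\E X\|_\star\leq\sqrt M$. To bound $\E\epsilon_p$, it therefore suffices to apply \eqref{eqn:Pisier} to the family
\[
\varphi(D)=\Tr(F^*\sigma_1T\cdots\sigma_pT\,\Pi).
\]
The gradient of $\varphi$ is $\sum_{j=1}^p\Gamma_j(\sigma,I)$, where
\[
\Gamma_j(\sigma,\tau)=\diag\big(F^*\sigma_{j+1}T\cdots\sigma_pT\;\tau\Pi F^*\;\sigma_1T\cdots\sigma_{j-1}T\sigma_jF\big).
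\]
We have inserted an extra diagonal variable $\tau\in[0,1]^M$. For fixed $D$ and $\Pi$, the map $\Gamma_j$ is multi-affine of degree $p+1$ in $n=(p+1)M$ variables, and $\|\Gamma_j\|_2\leq\sqrt M$ on the unit cube.

Let $\rho$ be one of $\sigma_1,\dots,\sigma_p,\tau$. Write $\Gamma_j=\diag(X\rho Y)$, where $X$ and $Y$ are the contractions on either side of $\rho$. Then
\[
\sum_k\|\partial_{\rho_k}\Gamma_j\|_2^2=\sum_{a,k}|X_{ak}|^2|Y_{ka}|^2.
\]
The key point is that one of these two factors is a shorter word:
\begin{itemize}
\item if $\rho=\sigma_i$ with $i>j$, then $X$ is a word of length $i-j-1$;
\item if $\rho=\tau$, then $X$ is a word of length $p-j$;
\item if $\rho=\sigma_i$ with $i\leq j$, then $Y^*=F^*\sigma_jT\cdots\sigma_{i+1}T$ is a word of length $j-i$.
\end{itemize}
All these lengths are less than $p$. By \eqref{eqn:Birkhoff}, the hypothesis of Lemma \ref{lem:Sampling} holds with $J=(p+1)\epsilon M$.

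Apply that lemma with $\gamma=\epsilon^{1/(2p+3)}$. Every value of $\Gamma_j(\sigma,I)$ is within $C\sqrt{\gamma M}$ of a value $\Gamma_j(\sigma',\tau')$ with the same $\Pi$, where $(\sigma',\tau')$ has at most $3\gamma n$ nonzero coordinates, all equal to $\gamma^{-1}$. This value depends on $\Pi$ only through the sparse matrix $\tau'\Pi$. As $\sigma$ and $\Pi$ both vary, there are thus at most $\exp(C\gamma M\log M)$ such values.

For every realization of $D$, the set of all $\Gamma_j(\sigma,I)$ is therefore $(C\gamma\log M)$-small. We apply \eqref{eqn:Width} conditionally on $g$, and then use \eqref{eqn:Pisier} and Jensen's inequality, to get
\[
\E\sup_{\sigma,\Pi}|\varphi(D)-\E\varphi(D)|\leq CM\sqrt{\log M}\,(\E\epsilon)^{1/(4p+6)}\leq CM^{1-\omega}.
\]
This proves the first claim. For the second, repeat the argument with the factor $\tau\Pi F^*$ deleted from $\Gamma_j$.
\end{proof}

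\subsection{Cells}
Having removed the randomness, we show that what is left has low complexity.

\begin{prop}\label{prop:Cells}
Let $f$ be a real polynomial and $r\in[0,1]^M$. Let $P$ be the multi-affine polynomial which agrees on $\{0,1\}^M$ with $x\mapsto\E\Tr f(\sigma T)$, where $\sigma_k=r_kx_k$. There is a partition of $\{0,1\}^M$ into at most $\exp(CM^{1-\omega})$ cells such that $P$ varies by at most $CM^{1-\omega}$ on the convex hull of each cell.
\end{prop}

\begin{proof}
The degree of $P$ is at most $p=\deg f$. Fix a vertex $x$, and put $Y_n=T(\sigma T)^n$, a Hermitian contraction.

Flipping $x_k$ changes $\sigma$ by a matrix of rank at most one and norm at most one, so $|\partial_kP(x)|\leq C$. For $k\neq l$, the derivative $\partial_k\partial_lP(x)$ is, up to sign, the second difference obtained by flipping $x_k$ and $x_l$. When we expand the traces, only terms containing both perturbations survive. Each is a cyclic product of entries of the matrices $Y_n$ with indices in $\{k,l\}$, and at least two of these entries are off the diagonal. Hence
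\[
|\partial_k\partial_lP(x)|\leq C\sum_{n<p}\E|(Y_n)_{kl}|^2.
\]

By \eqref{eqn:Diagonal}, $(Y_n)_{kl}$ has mean zero. Let $B_j$ be the matrix of squared moduli of the entries of the word $F^*(\sigma T)^j$. The Poincar\'e inequality gives
\[
\E|(Y_n)_{kl}|^2\leq C\sum_{i+j=n}\E(B_i^{\mathsf T}B_j)_{kl}.
\]
The matrix $B_i$ is doubly substochastic, hence a contraction, and $\|B_j\|_{\mathrm{HS}}^2\leq\epsilon_jM$ by \eqref{eqn:Birkhoff}. Jensen's inequality and Theorem \ref{thm:Circulant} yield
\[
\sum_{k,l}|\partial_k\partial_lP(x)|^2\leq CM^{1-\omega}.
\]

Both derivative bounds extend to $[0,1]^M$, since any value of a multi-affine map there is a convex combination of its values at vertices. Apply Lemma \ref{lem:Sampling} to $\nabla P$, with $\gamma$ a small negative power of $M$. It shows that $\nabla P([0,1]^M)$ is $\alpha$-small with $\alpha=CM^{-\omega}$. We may assume that $M^{-1}\leq\alpha\leq1$.

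Define the seminorm $|z|_P=\sup_{x\in[0,1]^M}|z\cdot\nabla P(x)|$, so that $|P(x)-P(x')|\leq|x-x'|_P$ on the cube. Given a vertex $x$, take independent $y_k\in\{0,\gamma^{-1}\}$ with mean $x_k$, where now $\gamma=\alpha^{1/4}$. By Hoeffding's lemma and \eqref{eqn:Width},
\[
\E|y-x|_P\leq C\gamma^{-1}\sqrt\alpha\,M=C\gamma M.
\]
So every vertex lies within $|\cdot|_P$-distance $C\gamma M$ of one of the at most $(M+1)^{3\gamma M}$ vectors in $\{0,\gamma^{-1}\}^M$ having at most $3\gamma M$ nonzero coordinates. Assign each vertex to such a vector. The resulting cells have the required property, because balls of a seminorm are convex.
\end{proof}

\section{The Energy Landscape}

We now transfer the results on circulants to the CUE-Schur weights.

\subsection{A Gaussian model for the CUE}
Let $R\geq4$ be an integer and $M=RN$. Let $n_a$ be the number of eigenvalues of $U$ in the arc of length $2\pi/M$ centered at $e^{2\pi ia/M}$.

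\begin{lem}\label{lem:Model}
There is a $\Lambda$-regular vector $D\in[0,1]^M$, with $\Lambda$ depending only on $R$, which can be coupled with $U$ so that $\E\|n-D\|_1\leq CN/\sqrt R$. The constant $C$ is absolute.
\end{lem}

\begin{proof}
Let $\xi\in\{0,1\}^M$ be the occupation vector of the discrete CUE. Spread each of its points uniformly and independently over the corresponding arc. The resulting law has density $|\Delta|^2/N!$ with respect to normalized Lebesgue measure, with $\Delta$ evaluated at the centers of the arcs. Its relative entropy with respect to the CUE is thus
\[
\E\sum_{i<j}\big[\ell(\theta_i-\theta_j)-\ell(\theta_i-\theta_j+\zeta_i-\zeta_j)\big],\qquad\ell(\theta)=\log|1-e^{i\theta}|^2,
\]
where now the $\theta_i$ are the lattice angles and the $\zeta_i$ are uniform on $[-\pi/M,\pi/M]$.

A pair at lattice distance $k$ contributes at most $C/k^2$ on average. For $k\geq2$ this follows from Taylor's theorem, since the $\zeta_i$ are centered and $\ell''(\theta)=-1/(2\sin^2(\theta/2))$. For $k=1$ it follows from integrability of the logarithm. The discrete CUE is determinantal with a Hermitian kernel, so two given sites are both occupied with probability at most $R^{-2}$. The relative entropy is therefore at most $CM/R^2=CN/R$. Passing to counts cannot increase it, so \eqref{eqn:Transport} gives a coupling with $\E\|n-\xi\|_1\leq CN/\sqrt R$.

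We next use transport along the heat flow, as in \cite{KM}. With $g$ an independent standard Gaussian vector, put $z_s=g+\xi/\sqrt s$. The law of $z_s$ is carried by the flow of the smooth bounded vector field
\[
v_s(z)=-\tfrac12s^{-3/2}\,\E[\xi\mid z_s=z].
\]
Since $\|\xi\|_2^2=N$, the conditional law of $\xi$ is its original law tilted by $e^{z\cdot\xi/\sqrt s}$. This is again determinantal with an orthogonal projection kernel $K$. For real $b$, the conditional variance of $b\cdot\xi$ is then $\Tr(b^2K)-\Tr(bKbK)\leq\|b\|_2^2$. The Jacobian of $v_s$ is $-1/(2s^2)$ times the conditional covariance matrix. Consequently, the flow $\Psi$ from any time $s_1>s_0$ back to time $s_0$ is $e^{1/(2s_0)}$-Lipschitz. It also commutes with cyclic shifts.

Take $s_0=R^{-4}$. Fix a smooth $2$-Lipschitz function $\phi\colon\R\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$, and set $\psi(z)=\phi(\sqrt{s_0}\,\Psi(z))$, coordinatewise. Then $\psi(z_{s_1})$ has the law of $\phi(\xi+\sqrt{s_0}\,g)$, whose mean $\ell^1$ distance from $\xi$ is at most $2M\sqrt{s_0}=2N/R$. Finally, choose $s_1$ so large that $z_{s_1}$ is within $1/(RM)$ of a standard Gaussian vector in total variation. The image of the standard Gaussian under $\psi$ is the required $D$.
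\end{proof}

\subsection{A nonrandom landscape}
If $P$ is a polynomial in $x_0,\dots,x_{M-1}$ and $m\in[0,1]^{\N_0}$, we write $P(m)$ for its value at the first $M$ coordinates of $m$.

\begin{thm}\label{thm:Landscape}
Fix $\eta,\delta>0$. For all large $N$ there are an integer $M$, a multi-affine polynomial $P$ in $M$ variables, and a partition of $\{0,1\}^M$ into at most $e^{\delta N}$ cells, all nonrandom, such that:
\begin{enumerate}
\item with probability at least $1-\delta$, every finite $S\subset\N_0$ satisfies
\[
|\log w_\eta(S)-P(1_S)|\leq\delta N;
\]
\item $P$ varies by at most $\delta N$ on the convex hull of each cell.
\end{enumerate}
\end{thm}

\begin{proof}
Put $v(\theta)=N^{-1/2}(q^{k/2}e^{ik\theta})_{k\geq0}$ and $A=VV^*=\sum_jv(\theta_j)v(\theta_j)^*$. Writing $A_{SS}$ for a principal submatrix, we have
\[
\log w_\eta(S)=N\log\eta+\log\det(I+\eta^{-1}A_{SS}).
\]
For every $S$, the last term is an $\eta^{-1}$-Lipschitz function of $A\geq0$ in the trace norm $\|\cdot\|_{\mathrm{tr}}$.

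Take $M=RN$. We have $\|v(\theta)\|_2\leq C$ and $\|v'(\theta)\|_2\leq CN$, and the coordinates of $v(\theta)$ with $k\geq M$ have norm at most $Ce^{-cR/2}$. Let $v_a$ be $v(2\pi a/M)$ with these coordinates set to zero. With $D$ from Lemma \ref{lem:Model}, the matrix $A'=\sum_aD_av_av_a^*$ satisfies
\[
\E\|A-A'\|_{\mathrm{tr}}\leq CN/\sqrt R,
\]
where $C$ depends only on $c$. Fix $R$ so large that the right side is at most $\eta\delta^2N/3$.

Let $r=(q^k)_{k<M}$ and $T=FDF^*$. On the first $M$ coordinates $A'$ equals $R\,r^{1/2}\,T\,r^{1/2}$, and it vanishes elsewhere. Thus, with $\sigma_k=r_k1_S(k)$,
\[
\log\det(I+\eta^{-1}A'_{SS})=\Tr\log(I+R\eta^{-1}\sigma T).
\]
The eigenvalues of $\sigma T$ lie in $[0,1]$. Choose a real polynomial $f$, independent of $N$, within $\delta^2/(3R)$ of $\log(1+Rx/\eta)$ on this interval. Let $P$ be $N\log\eta$ plus the polynomial of Proposition \ref{prop:Cells}. By Theorem \ref{thm:Circulant},
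\[
\E\sup_S|\log w_\eta(S)-P(1_S)|\leq\tfrac23\delta^2N+o(N).
\]
Markov's inequality gives (1), and Proposition \ref{prop:Cells} gives (2).
\end{proof}

\subsection{Uniform self-averaging}

\begin{thm}\label{thm:Uniform}
For all fixed $c,\beta,t>0$, we have
\[
\lim_{N\to\infty}\frac1N\,\E\sup_h\big|\log Z_N(\beta,h)-\E\log Z_N(\beta,h)\big|=0,
\]
where the supremum is over all $t$-Lipschitz functions $h\colon\X_N\to\R$.
\end{thm}

\begin{proof}
By \eqref{eqn:Vacuum} we may replace $Z_N$ with $\Xi$. We may also assume that $h(\kappa^0)=0$, so that $|h|\leq2tN$. Let primes denote quantities built from an independent copy of $U$.

By Lemma \ref{lem:Apriori} there is $L$ such that, on $\mathcal{E}$ and for every $h$, at least half of $\Xi(\beta,h)$ comes from configurations with $w(\kappa)\geq e^{-LN}$ and $\Sigma(\kappa)\leq LN^2$. Given $\delta\in(0,\frac13)$, choose $\eta$ by Lemma \ref{lem:Repair}, with $L+1$ in place of $L$. Apply Theorem \ref{thm:Landscape} to both environments, and Lemma \ref{lem:Repair} to the second. For large $N$, all these conclusions and $\mathcal{E}$ hold with probability at least $1-4\delta$.

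On this event, each of the above configurations satisfies
\[
w'_\eta(\kappa)\geq e^{-2\delta N}w_\eta(\kappa)\geq e^{-2\delta N}w(\kappa).
\]
Hence there is $\kappa'$ with $d(\kappa,\kappa')\leq3\delta N$ and $w'(\kappa')\geq e^{-C\sqrt\delta N}w(\kappa)$. By Lemma \ref{lem:Counting}, the map $\kappa\mapsto\kappa'$ is at most $e^{C\sqrt\delta N}$-to-one, and it changes $h$ by at most $3t\delta N$. We conclude that $\Xi(\beta,h)\leq e^{C\sqrt\delta N}\Xi'(\beta,h)$ for all $h$, with $C$ independent of $\delta$.

By symmetry, $N^{-1}\sup_h|\log\Xi(\beta,h)-\log\Xi'(\beta,h)|$ tends to zero in probability. It is bounded in $L^2$ by Lemma \ref{lem:Apriori} and \eqref{eqn:Vacuum}, so it tends to zero in mean. Averaging over the second environment and using Jensen's inequality finishes the proof.
\end{proof}

\section{Replica Symmetry}

Let $(U,U')$ be any coupling of two Haar unitaries. By a \emph{pair of replicas} we mean configurations $\kappa,\kappa'$ which, given $(U,U')$, are independent samples from the Gibbs measures in the environments $U$ and $U'$. The usual replicas correspond to $U=U'$.

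\begin{thm}\label{thm:RS}
Fix $c,\beta>0$. There are nonrandom linear fields $h^N$ with $\|h^N\|_\infty\to0$, and nonrandom $m^N\in[0,1]^{\N_0}$ with $\sum_km^N_k=N$, such that
\[
\lim_{N\to\infty}\frac1N\,\E\,\cW\big(\P_N^{\beta,h^N},\Q_{m^N}\big)=0.
\]
If $\beta\leq1$, one may take $h^N=0$. For any pair of replicas from $\P_N^{\beta,h^N}$,
\[
\frac{|\kappa\cap\kappa'|}{N}-\frac1N\sum_k(m_k^N)^2\longrightarrow0\quad\text{in probability}.
\]
\end{thm}

The proof occupies this section. Constants now depend only on $c$ and $\beta$, unless indicated otherwise.

\subsection{The mean field functional}
By Lemma \ref{lem:Apriori}, there is $L$ such that on $\mathcal{E}$ we have
\begin{equation}\label{eqn:Tight}
\log\Xi(\beta,h)\geq-CN\quad\text{and}\quad\P_N^{\beta,h}(\Sigma>LN^2)\leq e^{-N}
\end{equation}
for every linear field with $\|h\|_\infty\leq1$. Define the convex set
\[
\cM=\Big\{m\in[0,1]^{\N_0}:\sum_km_k=N,\ \sum_kkm_k\leq LN^2\Big\}.
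\]
Write $H$ for Shannon entropy, $\mathsf{H}(x)=-x\log x-(1-x)\log(1-x)$, and $H(m)=H(\Q_m)=\sum_k\mathsf{H}(m_k)$. For $m\in\cM$, H\"older's inequality gives
\[
\sum_km_k^{2/3}\leq\Big(\sum_km_k(1+k/N)\Big)^{2/3}\Big(\sum_k(1+k/N)^{-2}\Big)^{1/3}\leq CN.
\]
Both $\mathsf{H}(x)$ and $x(1-x)\log^2\frac x{1-x}$ are at most $Cx^{2/3}$. So $H(m)\leq CN$, and $\log\Q_m(S)$ has variance at most $CN$ under $\Q_m$.

Choose $L_1=L_1(c,\beta)$ so large that $H(m)+N-\beta L_1N$ is below the lower bound in \eqref{eqn:Tight} for all $m\in\cM$. Given $\delta\in(0,\frac13)$, choose $\eta$ by Lemma \ref{lem:Repair} with parameter $L_1+1$, and then $P$ and the cells by Theorem \ref{thm:Landscape}. For a linear field $h$, define the nonrandom functional
\[
\cF_h(m)=\beta P(m)+H(m)+h\cdot m,\qquad m\in\cM.
\]
We work on the event that $\mathcal{E}$, Lemma \ref{lem:Repair} and Theorem \ref{thm:Landscape}(1) all hold. Its probability is at least $1-3\delta$ for large $N$.

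Let $\nu$ be $\P_N^{\beta,h}$ conditioned on $\Sigma\leq LN^2$, and let $J$ be the cell containing a sample from $\nu$. Let $\nu_J$ be the conditional law given $J$, and $m^J\in\cM$ its vector of occupation probabilities. Put
\[
K_J=H(m^J)-H(\nu_J)=\KL(\nu_J\mid\Q_{m^J})\geq0,
\]
and write $\langle\cdot\rangle$ for the average over $J$.

\begin{prop}\label{prop:MeanField}
For large $N$, on this event, every linear field with $\|h\|_\infty\leq1$ satisfies
\[
\sup_{\cM}\cF_h-C\sqrt\delta N\leq\log\Xi(\beta,h)\leq\big\langle\cF_h(m^J)-K_J\big\rangle+C\delta N.
\]
\end{prop}

\begin{proof}
We begin with the upper bound. By \eqref{eqn:Tight},
\[
\log\Xi(\beta,h)\leq H(\nu)+\nu[\beta\log w+h]+1.
\]
There are at most $e^{\delta N}$ cells, so $H(\nu)\leq\langle H(\nu_J)\rangle+\delta N$. The first $M$ coordinates of $m^J$ lie in the convex hull of the cell $J$. For $\kappa$ in that cell, we therefore have
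\[
\log w(\kappa)\leq\log w_\eta(\kappa)\leq P(1_\kappa)+\delta N\leq P(m^J)+2\delta N.
\]
Since $\nu_J[h]=h\cdot m^J$, the upper bound follows.

For the lower bound, fix $m\in\cM$. By the choice of $L_1$, we may assume that $P(m)\geq-L_1N$. Let $S$ have law $\Q_m$. The variables $|S|$, $\sum_{k\in S}h_k$ and $\log\Q_m(S)$ have means $N$, $h\cdot m$ and $-H(m)$, and variances at most $CN$. Since $P$ is multi-affine, $\log w_\eta(S)$ has mean at least $P(m)-\delta N$. Adding the site $k$ to $S$ changes $\log w_\eta(S)$ by at most $q^k/\eta$, so its variance is at most $CN/\eta^2$. Finally, $\Sigma(S)\leq2LN^2$ with probability at least $\frac12$.

For large $N$, there is thus a family of sets, of $\Q_m$-measure at least $\frac14$, on which $\Sigma\leq2LN^2$ and all four variables are within $\delta N$ of their means. It has at least $\frac14e^{H(m)-\delta N}$ members. To each member $S$, Lemma \ref{lem:Repair} assigns $\kappa\in\X_N$ with $d(S,\kappa)\leq3\delta N$ and
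\[
\beta\log w(\kappa)+h(\kappa)\geq\beta P(m)+h\cdot m-C\sqrt\delta N.
\]
By Lemma \ref{lem:Counting}, this assignment is at most $e^{C\sqrt\delta N}$-to-one. Summing over its image proves the lower bound.
\end{proof}

In particular, the mean field variational formula for the free energy holds at every $\beta$, with or without a field. Comparing the two bounds also gives
\begin{equation}\label{eqn:Stability}
\Big\langle\sup_{\cM}\cF_h-\cF_h(m^J)+K_J\Big\rangle\leq C\sqrt\delta N.
\end{equation}

\subsection{Selecting a state}
It remains to choose $h$ so that the near-maximizers of $\cF_h$ are all close together.

\begin{proof}[Proof of Theorem \ref{thm:RS}]
Put $\varepsilon=\delta^{1/4}$. Choose $m^*\in\cM$ at which $\cF_0(m)+\frac\varepsilon2\|m\|_2^2$ is within $1$ of its supremum, and set $h=\varepsilon m^*$. Both $m^*$ and $h$ are nonrandom, and $\|h\|_\infty\leq\varepsilon$. For $m\in\cM$,
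\begin{align*}
\cF_h(m)&=\cF_0(m)+\tfrac\varepsilon2\|m\|_2^2+\tfrac\varepsilon2\|m^*\|_2^2-\tfrac\varepsilon2\|m-m^*\|_2^2\\
&\leq\cF_h(m^*)+1-\tfrac\varepsilon2\|m-m^*\|_2^2.
\end{align*}
Inserting this in \eqref{eqn:Stability}, we obtain
\[
\big\langle K_J+\|m^J-m^*\|_2^2\big\rangle\leq C\delta^{1/4}N.
\]

Marton's inequality \cite{Marton} states that a measure on $\{0,1\}^n$ with relative entropy $K$ with respect to a product measure is within transport distance $\sqrt{nK/2}$ of it. Apply this on the sites $k<n$. Both $\nu_J$ and $\Q_{m^*}$ have on average at most $LN^2/n$ particles elsewhere. Hence
\[
\cW(\nu_J,\Q_{m^*})\leq\sqrt{nK_J/2}+\sqrt n\,\|m^J-m^*\|_2+\frac{2LN^2}{n}.
\]
Take $n=\lceil\delta^{-1/12}N\rceil$ and average over $J$, to get $\cW(\nu,\Q_{m^*})\leq C\delta^{1/12}N$.

By \eqref{eqn:Tight}, removing the conditioning costs at most $2Ne^{-N}$. Off our event, the transport distance is still at most $2N$. So, for all large $N$,
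\[
\E\,\cW(\P_N^{\beta,h},\Q_{m^*})\leq C\delta^{1/12}N.
\]
Letting $\delta$ tend to zero sufficiently slowly with $N$ proves the first claim.

Suppose that $\beta\leq1$. The density of $\P_N^{\beta,h}$ with respect to $\P_N^{\beta,0}$ is at most $e^{2\|h\|_\infty N}$. By \eqref{eqn:Transport}, the two measures are at distance at most $CN\|h\|_\infty^{1/2}$, and the field can be dropped.

Finally, given $(U,U')$, couple $\kappa$ and $\kappa'$ separately with independent samples $S,S'$ from $\Q_{m^N}$. Then $|\kappa\cap\kappa'|$ differs from $|S\cap S'|$ by $o(N)$ in mean. The latter has mean $\sum_k(m_k^N)^2$ and variance at most $N$.
\end{proof}

\section{Overlap and Entropy}

We return to the CUE-Schur measure $\P_N$. By Theorem \ref{thm:RS}, its asymptotics are governed by the mean occupation probabilities $\bar m_k=\E\,\P_N(k\in\kappa)$, which can be computed exactly.

\subsection{Occupation probabilities}
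The average of characteristic polynomials in the next proof is a special case of known ratio formulas \cite{BumpG}. We include its short derivation.

\begin{lem}\label{lem:Density}
We have
\[
\bar m_k=\begin{cases}1-\dfrac{q^{N-k}+q^{N+k+1}}{1+q},&k<N,\\[2ex]\dfrac{q^{k+1-N}-q^{k+1+N}}{1+q},&k\geq N.\end{cases}
\]
\end{lem}

\begin{proof}
The measure $\P_N$ is determinantal, and its kernel is the orthogonal projection onto the column space of $V$. Identify $\ell^2(\N_0)$ with the Hardy space of the disc. The columns become multiples of $(1-\sqrt q\,u_jz)^{-1}$. Their orthogonal complement consists of the functions vanishing at the points $\sqrt q\,\bar u_j$. It has the orthonormal basis $z^nB(z)$, $n\geq0$, where
\[
B(z)=\prod_{j=1}^N\frac{z-\sqrt q\,\bar u_j}{1-\sqrt q\,u_jz}=\sum_{n\geq0}b_nz^n.
\]
Thus $1-\P_N(k\in\kappa)=\sum_{n\leq k}|b_n|^2$. For $|t|=1$, Parseval's identity and rotation invariance give
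\[
\sum_n\E|b_n|^2t^n=\E\,B(t)\overline{B(1)}=t^N\,\E\,\frac{\det(I-\sqrt q\,U)}{\det(I-\sqrt q\,tU)}\,\frac{\det(I-\sqrt q\,t^{-1}U^{-1})}{\det(I-\sqrt q\,U^{-1})}.
\]
Pieri's rule expands each ratio in hook characters:
\[
\frac{\det(I-aU)}{\det(I-bU)}=1+(b-a)\sum_{i\geq0}\sum_{j=0}^{N-1}b^i(-a)^js_{(i+1,1^j)}(U),\qquad|b|<1.
\]
By Schur orthogonality,
\[
\sum_n\E|b_n|^2t^n=t^N+\frac{(1-t)^2}{1-qt}\sum_{i=0}^{N-1}q^{N-i}t^i.
\]
This extends to $|t|<1$, and so
\[
\sum_k\bar m_kt^k=\frac{1-t^N}{1-t}-\frac{1-t}{1-qt}\sum_{i=0}^{N-1}q^{N-i}t^i.
\]
Extracting coefficients gives the result.
\end{proof}

\subsection{Limit laws}
Define
\[
\rho_c(x)=\begin{cases}1-e^{-c}\cosh(cx),&0\leq x\leq1,\\ e^{-cx}\sinh c,&x\geq1,\end{cases}
\qquad \mathsf{s}_c=\int_0^\infty\mathsf{H}(\rho_c(x))\,\mathrm{d}x.
\]

\begin{thm}\label{thm:Explicit}
Fix $c>0$, and let $\Q$ be the product measure with occupation probabilities $\rho_c(k/N)$. Then $\E\,\cW(\P_N,\Q)=o(N)$. For any pair of replicas $\kappa=\kappa(\lambda)$ and $\kappa'=\kappa(\lambda')$ from $\P_N$, the following limits hold in probability, jointly over the disorder and the samples.
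\begin{enumerate}
\item The overlaps of the particle configurations and of the Young diagrams satisfy
\[
\frac{|\kappa\cap\kappa'|}{N}\longrightarrow1+\frac{e^{-2c}}2-\frac{3(1-e^{-2c})}{4c}\quad\text{and}\quad\frac{|\lambda\cap\lambda'|}{|\lambda|}\longrightarrow1.
\]
\item The mass of a sample satisfies $-N^{-1}\log\P_N(\lambda)\to\mathsf{s}_c$.
\item The character of a sample satisfies
\[
\frac1N\log|s_\lambda(U)|^2\longrightarrow\frac{2(1-e^{-c})}{c}+\int_c^\infty\frac{e^{-x}}x\,\mathrm{d}x-\mathsf{s}_c.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The transport distance dominates the $\ell^1$ distance between occupation probabilities. Theorem \ref{thm:RS} with $\beta=1$ therefore gives $\|m^N-\bar m\|_1=o(N)$. By Lemma \ref{lem:Density}, $\sum_k|\bar m_k-\rho_c(k/N)|=O(1)$. It follows that $\E\,\cW(\P_N,\Q)=o(N)$, and that the particle overlap tends to $\int_0^\infty\rho_c^2$. This integral has the stated value.

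We will use two limits in probability from \cite[Sections 3 and 4]{Novak}:
\begin{equation}\label{eqn:Novak}
\frac{\log Z_N}{N}\to\frac{1-e^{-c}}c+\int_c^\infty\frac{e^{-x}}x\,\mathrm{d}x\quad\text{and}\quad\frac{|\lambda|}{N^2}\to\frac{1-e^{-c}}{c^2}.
\end{equation}
The number of cells lying in exactly one of the two diagrams is
\[
\sum_i|\lambda_i-\lambda_i'|=\sum_{k\geq0}\Big|\,|\kappa\cap(k,\infty)|-|\kappa'\cap(k,\infty)|\,\Big|.
\]
By the coupling with $\Q$, each term on the right has mean $o(N)$, uniformly in $k$. By Lemma \ref{lem:Density}, it also has mean at most $CNe^{-ck/N}$. The sum thus has mean $o(N^2)$, and \eqref{eqn:Novak} completes the proof of (1).

For (2), fix a large $L$ and a small $\delta$, and put $\varepsilon=\delta+(L+5)\sqrt\delta$. Call $S$ \emph{typical} if $|S|\leq2N$, $\Sigma(S)\leq LN^2$, and $|\log\Q(S)+N\mathsf{s}_c|\leq\delta N$. By Chebyshev's inequality, a sample from $\Q$ is typical with probability tending to one. Given $U$, couple $\kappa$ optimally with such a sample $S$. With probability tending to one, $S$ is typical, $d(\kappa,S)\leq\delta N$, and $\Sigma(\kappa)\leq LN^2$.

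By Lemma \ref{lem:Counting}, this confines $\kappa$ to a nonrandom family of at most $e^{N(\mathsf{s}_c+\varepsilon)}$ configurations. Those members with mass below $e^{-N(\mathsf{s}_c+2\varepsilon)}$ have total mass at most $e^{-\varepsilon N}$. In the other direction, at most $e^{N(\mathsf{s}_c-2\varepsilon)}$ configurations have mass above $e^{-N(\mathsf{s}_c-2\varepsilon)}$. By Lemma \ref{lem:Counting} again, the typical sets within distance $\delta N$ of them have $\Q$-measure at most $e^{-\varepsilon N}$. So $|N^{-1}\log\P_N(\lambda)+\mathsf{s}_c|\leq2\varepsilon$ with probability tending to one. Letting $\delta\to0$ proves (2).

Finally, (3) follows from (2), \eqref{eqn:Novak}, and the identity
\[
\log|s_\lambda(U)|^2=\log\P_N(\lambda)+\log Z_N+\frac{c|\lambda|}{N}.\qedhere
\]
\end{proof}

\end{document}
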